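\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{threeparttable}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\title{Lower Bounds on Cost-Independent Minimum Cut Reductions for Partial Inverse
Min-Max Spanning Tree Problem under the Weighted Sum Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a forest in a connected weighted graph $G=(V,E,w)$. The partial inverse min-max spanning tree problem under the weighted sum Hamming distance asks for a cheapest set of edges whose reweighting places $F$ in a min-max spanning tree. Dong, Li and Kong solved it in $O(|V|^4)$ time by a reduction to at most $|F|+1$ minimum cut problems. We study how far this reduction can be improved when, as in their algorithm, the auxiliary networks do not depend on the costs and the capacities are affine in the costs. We construct instances on which $|F|$ undirected minimum cut problems do not suffice, unless one of them has exponential size. If the affine functions have integer coefficients, then any collection of global or $s$--$t$ minimum cut problems needs total size $\Omega(|V|^3)$, and any collection of $s$--$t$ minimum cut problems needs total size $\Omega(|V|^4)$. All three bounds are tight, and none uses a complexity assumption.
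\end{abstract}

\section{Introduction}

In a partial inverse combinatorial optimization problem, a partial solution is prescribed, and the parameters must be adjusted at least cost until some optimal solution contains it. Under the weighted sum Hamming distance, each adjusted parameter is charged a fixed cost, however far it moves. Inverse combinatorial optimization goes back to the work of Burton and Toint \cite{BT} on shortest paths; see \cite{Heu} for a survey.

A min-max spanning tree (abbreviated as MMST) is a spanning tree whose heaviest edge is as light as possible. It can be found in linear time \cite{Cam}. Its inverse problem was studied in \cite{LY,YZ}, and Tayyebi and Sepasian \cite{TS} studied its partial inverse problem under the $l_1$-norm. Recently, Dong, Li and Kong \cite{DLK} gave an $O(|V|^4)$ algorithm for the partial inverse problem under the weighted sum Hamming distance (abbreviated as PInvMMST$_{WSH}$). They showed that at most $|F|+1$ values need to be tried for the largest new weight in the prescribed forest $F$, and that each value leads to one minimum cut problem.

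One way to improve this algorithm is to change the subroutine. Undirected minimum cuts can be found in near-linear time \cite{Kar}, and by recent work in linear time (see \cite{Sun} and the references there), which gives running time $O(|F||E|)$. Any further gain has to come from the reduction itself. The $|F|+1$ auxiliary graphs are nested, so one may hope to merge them into fewer or smaller networks. One may also hope to encode the whole problem in one small flow network and apply an almost-linear maximum flow algorithm \cite{CKL}.

In this paper, we prove that such savings are impossible for a class of reductions containing that of \cite{DLK}. A reduction in this class builds its networks without seeing the costs, with unlimited computation. The capacities and an additive offset for each network are affine functions of the costs, and the answer is the least cut value found. For the bounds on size, we also require the reduction to be \emph{faithful}, which means that every optimal cut encodes a solution. This holds automatically when the coefficients are integers, for example when capacities and offsets are formed by any number of additions and subtractions.

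Table \ref{TABLE} lists the results. For every fixed integer $h\ge1$, the lower bounds hold on simple graphs with $|E|=\Theta(|V|^{1+1/h})$, for $|F|$ up to a suitable constant multiple of $|E|/|V|$. For $h=1$ and $|F|=\Theta(|V|)$, the last two rows become $\Theta(|V|^3)$ and $\Theta(|V|^4)$. Thus even a linear-time maximum flow algorithm, used through such a reduction, would not beat $|V|^4$. These are bounds on reductions, and not on the running time of arbitrary algorithms.

\begin{table}[htbp]
\centering\small
\begin{threeparttable}
\caption{Cut reductions for PInvMMST$_{WSH}$}\label{TABLE}
\begin{tabular}{llll}
\hline
Cut problems allowed & Measure & Upper bound & Lower bound\\
\hline
undirected global, size $2^{o(|V|)}$ & number & $|F|+1$ \cite{DLK} & $^\sharp$ $|F|+1$\\
global and $s$--$t$, faithful & total size & $O(|F||E|)$ \cite{DLK} & $^\sharp$ $\Omega(|F||E|)$\\
$s$--$t$ only, faithful & total size & $O(|F||V||E|)$ & $^\sharp$ $\Omega(|F||V||E|)$\\
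\hline
\end{tabular}
\begin{tablenotes}
\item[$^\sharp$] Proved in Section \ref{LOW}. The last two rows allow directed networks.
\end{tablenotes}
\end{threeparttable}
\end{table}

A special case concerns the global minimum cut problem itself: its classical reduction to $|V|-1$ maximum flows has optimal size, up to a constant factor, among faithful reductions of this kind. The faster methods of Hao and Orlin \cite{HO} and of Li and Panigrahi \cite{LP} lie outside the class, because their later flow problems depend on the solutions of earlier ones.

We know of no published lower bound of this type for PInvMMST$_{WSH}$. The closest work concerns other formulations and other problems. \v{Z}ivn\'y et al.\ \cite{ZCJ} studied which submodular functions can be expressed by minimum cuts at all. Fiorini and Pashkovich \cite{FP} proved exponential lower bounds for uncapacitated flow formulations of matchings and tours, in which solutions correspond to paths. A near-cubic lower bound for all linear formulations of the spanning tree polytope appeared recently \cite{ST}; that model is broader than ours, and the polyhedron is different. Krauthgamer and Rika \cite{KR} bounded the size of mimicking networks by the rank of a cut--edge incidence matrix, and our size bounds are also rank arguments. We further use the standard uncrossing of minimum cuts \cite{DKL,PQ} and the standard decomposition of a set family into overlap components. The new step is to use ties between solutions to force an order on the cuts of an unknown network, so that the ranks of different parts of this order add up.

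The paper is organized as follows. Section \ref{PRE} defines cut reductions and gives the upper bounds. Section \ref{HARD} constructs the hard instances and exhibits many pairs of solutions that can tie. Section \ref{LOW} proves the three lower bounds, and Section \ref{CON} concludes.

\section{Preliminary}\label{PRE}

In this section, we recall the problem, define the reductions to be studied, and bound their size from above. For $X\subseteq E$, we write $c(X)=\sum_{e\in X}c(e)$, and $\chi_X$ for the incidence vector of $X$.

\begin{definition}
An instance of \textbf{PInvMMST$_{WSH}$} consists of a connected graph $G=(V,E)$, a nonempty forest $F\subseteq E$, weights $w$, bounds $l,u\ge0$ and costs $c>0$ on $E$. The task is to minimize $c(\{e: w^*(e)\ne w(e)\})$ over all $w^*$ such that
\begin{enumerate}[(1)]
\item some MMST with respect to $w^*$ contains $F$;
\item $w-l\le w^*\le w+u$.
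\end{enumerate}
\end{definition}

Following \cite{DLK}, let $\underline w=\max_{e\in F}(w(e)-l(e))$ and
$W_f=\{\underline w\}\cup\{w(e): e\in F,\ w(e)\ge\underline w\}$.
We call the elements of $W_f$ \emph{thresholds}. For a threshold $p$, let $F_p^>=\{e\in F:w(e)>p\}$, and let $G(p)$ be the spanning subgraph formed by the edges of weight less than $p$. For $\emptyset\ne S\subsetneq V$, let $\delta_p(S)$ be the set of edges of $G(p)$ with exactly one end in $S$, and put
\[
X(p,S)=F_p^>\cup\delta_p(S).
\]
This is a \emph{modification set} if $w(e)+u(e)\ge p$ for all $e\in\delta_p(S)$. The results of \cite{DLK} can be stated as follows.

\begin{theorem}[{\cite[Theorems 3 and 4]{DLK}}]\label{thm:source}
An instance is feasible if and only if it has a modification set. In that case its optimal value is
\begin{equation}\label{eq:opt}
\opt(c)=\min\{c(X): X\text{ is a modification set}\}.
\end{equation}
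\end{theorem}

We call $\Phi=(G,F,w,l,u)$ a \emph{frame}; it is an instance whose costs are left open. All frames below are feasible. By scaling, it suffices to consider $c\in(0,1)^E$, and (\ref{eq:opt}) extends $\opt$ to $Q=[0,1]^E$.

\begin{definition}
A \textbf{cut problem} consists of a digraph, an offset $\beta$, and a capacity $d_a$ for each arc $a$. The offset is an affine function of $c$. Each capacity is either $\infty$ or an affine function of $c$ that is non-negative on $Q$. There are two kinds:
\begin{enumerate}[(1)]
\item in an \textbf{$s$--$t$ problem}, the cuts are the node sets that contain a given node $s$ and avoid a given node $t$;
\item in a \textbf{global problem}, the cuts are all nonempty proper node sets. The problem is \textbf{undirected} if its arcs come in opposite pairs of equal capacity.
\end{enumerate}
The \textbf{value} of a cut $Z$ is $\val_Z(c)=\beta(c)+\sum_{a\in\delta^+(Z)}d_a(c)$, where $\delta^+(Z)$ is the set of arcs leaving $Z$. The cut \textbf{represents} $X\subseteq E$ if $\val_Z(c)=c(X)$ for all $c$. The \textbf{size} of the problem is its number of nodes plus its number of arcs of finite capacity.
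\end{definition}

\begin{definition}
A \textbf{cut reduction} for a frame $\Phi$ is a finite list of cut problems such that, for every $c\in(0,1)^E$, the least value of a cut in the list equals $\opt(c)$. Its size is the sum of their sizes. It is \textbf{faithful} if every cut that has value $\opt(c)$ at some $c\in(0,1)^E$ represents a modification set.
\end{definition}

By continuity, the least value equals $\opt(c)$ on all of $Q$. The networks need not resemble $G$. Infinite arcs are free, and a finite arc counts once even if its capacity involves every cost. The next lemma shows that every cut reduction with integer coefficients is faithful.

\begin{lemma}\label{lem:rep}
Let $Z$ be a cut in a cut reduction, with $\val_Z(c)=\opt(c)$ for some $c\in(0,1)^E$. Suppose that only one modification set is optimal at $c$, or that the costs have integer coefficients in $\val_Z$. Then $Z$ represents a modification set that is optimal at $c$.
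\end{lemma}

\begin{proof}
Let $g\in\mathbb R^E$ be the coefficient vector of $\val_Z$, and let $\mathcal O$ be the family of optimal sets at $c$. For every $y\in\mathbb R^E$ and all small $\varepsilon>0$,
\[
\opt(c)+\varepsilon\, g\cdot y=\val_Z(c+\varepsilon y)\ge\opt(c+\varepsilon y)=\opt(c)+\varepsilon\min_{X\in\mathcal O}y(X).
\]
By the separation theorem, $g$ is a convex combination of the vectors $\chi_X$, $X\in\mathcal O$. An integer convex combination of $0/1$ vectors is one of those vectors. Hence, under either hypothesis, $g=\chi_X$ for some $X\in\mathcal O$. Since $\val_Z(c)=c(X)$, the constant term of $\val_Z$ is zero.
\end{proof}

\begin{theorem}\label{thm:upper}
Every frame has a cut reduction with integer coefficients consisting of
\begin{enumerate}[(1)]
\item at most $|F|+1$ undirected problems, of total size $O(|F||E|)$ \cite{DLK};
\end{enumerate}
and another one consisting of
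\begin{enumerate}[(1)]\setcounter{enumi}{1}
\item $s$--$t$ problems, of total size $O(|E|\min\{|F||V|,|E|\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_1<\dots<p_K$ be the thresholds, so $K\le|F|+1$. Let $N_i$ be the graph $G$ with offset $c(F^>_{p_i})$, where $e$ has capacity $0$ if $p_i\le w(e)$, capacity $c(e)$ if $w(e)<p_i\le w(e)+u(e)$, and capacity $\infty$ otherwise. Theorem \ref{thm:source} gives (1).

For $i<K$, let $H_i$ be a maximal forest among the edges whose capacities differ in $N_i$ and $N_{i+1}$. Let $H_K$ be a spanning tree of $G$. For each $i$ and each edge $st\in H_i$, take the $s$--$t$ problem on $N_i$. Each capacity changes at most twice, so there are at most $\min\{K|V|,2|E|+|V|\}$ problems, each of size $O(|E|)$.

Every cut of finite value represents a modification set. Given $c$, choose an optimal $X(p_i,S)$ with $i$ as large as possible. If no edge of $H_i$ left $S$, then $i<K$, and $X(p_{i+1},S)$ would be a modification set contained in $X(p_i,S)$, a contradiction. Thus $S$ or $V\setminus S$ is a cut of value $\opt(c)$ in one of the problems.
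\end{proof}

\section{Hard instances}\label{HARD}

In this section, we construct frames with many modification sets, most pairs of which can be made the only two optimal sets.

Fix an integer $h\ge1$, an odd integer $q\ge7$, and an integer $1\le k<q$. Put $L=2h+1$ and $K=k+1$. Asymptotic notation treats $h$ as a constant. For a word $a$ over $\mathbb Z_q$, let $a+p$ be the word obtained by adding $p$ to every letter. The frame $\Phi(h,q,k)$ has vertex set
\[
V=\{r,b_1,\dots,b_K\}\cup U,\qquad U=\mathbb Z_L\times\{0,1,2\}\times\mathbb Z_q^h .
\]
We say that $(i,j,a)\in U$ lies in \emph{layer} $i$ and on \emph{rail} $j$. The edges are as follows.
\begin{enumerate}[(1)]
\item \emph{Rail edges}, of weight $0$, join $(i,j,(a_1,\dots,a_h))$ to $(i+1,j,(a_2,\dots,a_{h+1}))$, for all $i$, $j$ and $a_1,\dots,a_{h+1}$.
\item For $1\le p\le K$, the \emph{$p$-rungs}, of weight $p-1$, join $(i,j,a)$ to $(i,j+1,a+p)$, for all $i$, $a$ and $j\in\{0,1\}$.
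\item For $1\le p\le K$, the edge $rb_p$ has weight $0$, and the edges $b_pv$, $v\in U$, have weight $p-1$.
\item For $2\le p\le K$, the edge $f_p=b_{p-1}b_p$ has weight $p$.
\end{enumerate}
Let $F=\{f_2,\dots,f_K\}$. Let $l(f_p)=p-1$, let $l=0$ on the other edges, and let $u\equiv K$. The graph is simple, and
\[
|V|=\Theta(q^h),\qquad |E|=\Theta(q^{h+1}),\qquad |F|=k,\qquad W_f=\{1,\dots,K\}.
\]
Every $X(p,S)$ is a modification set. We shall often use the spanning tree
\[
T_p=\{rb_1,\dots,rb_K\}\cup\{b_pv:v\in U\}
\]
of $G(p)$, in which all vertices of $U$ are leaves. It meets every modification set with threshold at least $p$. It is disjoint from $X(p_0,S)$ whenever $p_0<p$ and $S\subseteq U$.

Next, we single out a family of modification sets. Let $\Sigma=\{1,\dots,K\}\times\mathbb Z_q^L$, with the letters of a word indexed cyclically by $\mathbb Z_L$. For $\sigma=(p,\alpha)\in\Sigma$, put $\alpha[i]=(\alpha_i,\dots,\alpha_{i+h-1})$ and
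\[
S_\sigma=\{(i,j,\alpha[i]+jp): i\in\mathbb Z_L,\ j\in\{0,1,2\}\},\qquad X_\sigma=X(p,S_\sigma),\qquad \chi_\sigma=\chi_{X_\sigma}.
\]
The set $S_\sigma$ has one vertex for each pair $(i,j)$. It induces a connected subgraph of $G(p)$, which consists of $3L$ rail edges and $2L$ $p$-rungs.

A \emph{bundle} is a set of the form $\{(p,\alpha)\in\Sigma:\alpha[i]=a\}$ with $p$, $i$ and $a$ fixed. Each bundle has $q^{h+1}$ elements, and each element lies in $L$ bundles. Two elements are \emph{compatible} if no bundle contains both. That is, $(p,\alpha)$ and $(p',\alpha')$ are compatible if $p\ne p'$, or if $\alpha[i]\ne\alpha'[i]$ for all $i$.

Call a function on $\Sigma$ \emph{readable} if it has the form $\sigma\mapsto\psi(\chi_\sigma)$ for an affine function $\psi$ on $\mathbb R^E$.

\begin{lemma}\label{lem:read}
For all $p_0$, $i$ and $a$, the indicator functions of the conditions $p=p_0$ and $\alpha[i]=a$ are readable. In particular, the sets $X_\sigma$ are distinct. Moreover, every real function on a bundle is the restriction of a readable function; equivalently, the vectors $\chi_\sigma$ of a bundle are affinely independent.
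\end{lemma}

\begin{proof}
We have $f_j\in X_\sigma$ if and only if $p<j$. So the indicator of $p<j$ is readable for every $j$ (it is constant for $j=1$ and $j=K+1$), and a difference gives the indicator of $p=p_0$. For $v=(i,0,a)$, we have $b_1v\in X_\sigma$ if and only if $v\in S_\sigma$, that is, $\alpha[i]=a$.

For a rail edge $vv'$ on rail $0$, the function
\[
\tfrac12\bigl(\chi_\sigma(b_1v)+\chi_\sigma(b_1v')-\chi_\sigma(vv')\bigr)
\]
is the indicator of $v,v'\in S_\sigma$. Hence the indicator that $h+1$ consecutive letters of $\alpha$ take prescribed values is readable. Inside a bundle with $\alpha[i]$ fixed, an element is determined by the $h+1$ consecutive letters $\alpha_{i+h},\dots,\alpha_{i+2h}$. This proves the last statement.
\end{proof}

The following lemma is the purpose of the construction.

\begin{lemma}\label{lem:tie}
In the frame $\Phi(h,q,k)$, the following hold.
\begin{enumerate}[(1)]
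\item If $\emptyset\ne S\subseteq U$ is connected in $G(p)$, then $X(p,S)$ is the only optimal set at some $c\in(0,1)^E$.
\item If $\sigma$ and $\tau$ are compatible, then at some $c\in(0,1)^E$ the optimal sets are exactly $X_\sigma$ and $X_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=|E|$. It suffices to give positive costs, which can then be scaled. We first prove a claim.

\emph{Let $S_1,S_2\subseteq U$ be nonempty, equal or disjoint, and each connected in $G(p)$. Then every modification set contained in $X(p,S_1)\cup X(p,S_2)$ is $X(p,S_1)$, $X(p,S_2)$ or $X(p,S_1\cup S_2)$.}

Write such a set as $X(p',S')$ with $r\notin S'$. If $p'<p$, it contains $f_p$. If $p'>p$, it meets $T_{p+1}$. Both are impossible, so $p'=p$. Each of $S_1$, $S_2$ and $V\setminus(S_1\cup S_2)$ is connected in $G(p)$, the last one through $T_1$. No edge of $G(p)$ inside one of these sets lies in $X(p,S_1)\cup X(p,S_2)$. Hence $S'$ splits none of them, and the claim follows.

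For (1), give cost $1$ to the edges of $X(p,S)$ and cost $m$ to all others. Since $|X(p,S)|<m$, every optimal set is contained in $X(p,S)$, and the claim applies.

For (2), let $\sigma=(p,\alpha)$ and $\tau=(p',\alpha')$ with $p\le p'$.

\emph{Case 1: $p=p'$.} Then $S_\sigma$ and $S_\tau$ are disjoint. Give cost $1$ to the edges of $X_\sigma\cup X_\tau$ and cost $m$ to all others. By the claim, only $X_\sigma$, $X_\tau$ and $X(p,S_\sigma\cup S_\tau)$ can be optimal. The degree of a vertex of $U$ in $G(p)$ depends only on its rail, and both $S_\sigma$ and $S_\tau$ induce $5L$ edges. So $|X_\sigma|=|X_\tau|$. Each vertex of $S_\sigma$ has degree at least $2q\ge14$, with at most four neighbours in $S_\sigma$ and at most four in $S_\tau$. It therefore has more neighbours outside $S_\sigma\cup S_\tau$ than in $S_\tau$. This gives $|X(p,S_\sigma\cup S_\tau)|>|X_\tau|$.

\emph{Case 2: $p<p'$.} Then $f_{p'}\in X_\sigma\setminus X_\tau$, and $X_\tau\not\subseteq X_\sigma$ by the claim. Define
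\[
c(e)=\begin{cases}
1, & e\in X_\sigma\setminus\{f_{p'}\};\\
m, & e\in X_\tau\setminus X_\sigma;\\
m^2, & e\notin X_\sigma\cup X_\tau,
\end{cases}
\]
and $c(f_{p'})=c(X_\tau)-|X_\sigma|+1$. The last cost is positive because $c(X_\tau)\ge m$. We have $c(X_\sigma)=c(X_\tau)<m^2$, so every optimal set $Y$ is contained in $X_\sigma\cup X_\tau$. We consider the threshold of $Y$.

If it is greater than $p'$, then $Y$ meets $T_{p'+1}$, which is impossible.

If it is less than $p'$, then $f_{p'}\in Y$. Suppose $Y\ne X_\sigma$. By the claim, $Y$ has an edge outside $X_\sigma$, so $c(Y)\ge c(f_{p'})+m>c(X_\sigma)$. Hence $Y=X_\sigma$.

If it equals $p'$, we show that both $S_\tau$ and $V\setminus S_\tau$ are connected by edges of $G(p')$ outside $X_\sigma$. Edges of $G(p')$ inside these two sets also lie outside $X_\tau$, so this forces $Y=X_\tau$. For $V\setminus S_\tau$, use $T_{p'}$. In each layer, the three vertices of $S_\tau$ are joined by $p'$-rungs, which are not in $X_\sigma$. The vertex of $S_\tau$ in layer $i$ and on rail $j$ lies in $S_\sigma$ only if $j(p'-p)\equiv\alpha_i-\alpha'_i\pmod q$. As $q$ is odd and $0<p'-p<q$, this holds for at most one $j\in\{0,1,2\}$. So, for any two consecutive layers, there is a rail on which both vertices of $S_\tau$ lie outside $S_\sigma$. The rail edge between them is not in $X_\sigma$, and $S_\tau$ is connected as required.
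\end{proof}

By Lemmas \ref{lem:rep} and \ref{lem:tie}(1), every cut reduction contains, for each $\sigma\in\Sigma$, a cut representing $X_\sigma$.

\section{Lower Bounds for PInvMMST$_{WSH}$}\label{LOW}

We first bound the number of undirected problems. We then bound the size of faithful reductions, first with all kinds of cut problems and then with $s$--$t$ problems only.

\subsection{The Number of Undirected Problems}

The following theorem shows that not even one of the $|F|+1$ problems of \cite{DLK} can be saved at subexponential size. It does not assume faithfulness. We use the theorem of Dinitz, Karzanov and Lomonosov \cite{DKL}: if an undirected graph on $\nu$ nodes with non-negative capacities has positive minimum cut capacity, then at most $\binom\nu2$ bipartitions attain it.

\begin{theorem}\label{thm:number}
If a cut reduction for $\Phi(h,q,k)$ consists of at most $k=|F|$ undirected problems, then one of them has at least $(2^{Lq^h}/k)^{1/2}=2^{\Omega(|V|)}$ nodes.
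\end{theorem}

\begin{proof}
Rail $0$ is connected in $G(1)$, because any vertex of layer $i$ reaches every vertex of layer $i+h$ on its rail, and consecutive layers are joined. Let $\mathcal S$ consist of the $2^{Lq^h}$ sets formed by all of rail $0$ and any subset of rail $1$. Thanks to the $1$-rungs, each $S\in\mathcal S$ is connected in every $G(p)$. For fixed $p$, the sets $X(p,S)$ are distinct, and each is represented by Lemmas \ref{lem:rep} and \ref{lem:tie}(1).

For each of the $k+1$ thresholds $p$, choose a problem in which at least $|\mathcal S|/k$ of the sets $X(p,S)$ are represented. Two thresholds $p<p'$ choose the same problem $N$. Let $\beta$ be its offset, and let $\mathcal Z$ contain one representing cut for each of these sets with threshold $p$.

Let $Q'$ be the face of $Q$ on which all edges of $G(p)$ with an end in $U$ have cost $0$. On $Q'$, all cuts in $\mathcal Z$ have value $c(F_p^>)$, and hence the same capacity
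\[
g(c)=c(F_p^>)-\beta(c)\ge0.
\]
Let $c^0\in Q'$ be the incidence vector of $\{f_{p'}\}$. A cut of $N$ representing some $X(p',S)$, $S\in\mathcal S$, has value $0$ at $c^0$. So $\beta(c^0)\le0$ and $g(c^0)\ge1$. Being affine, non-negative and not identically zero on $Q'$, the function $g$ is positive on the relative interior of $Q'$.

Take $c$ in this relative interior, with cost $1/(4K)$ on $F$ and cost $1/2$ on all other edges not forced to $0$. Modification sets with threshold at most $p$ contain $F_p^>$. The others meet $T_{p+1}$, and so cost at least $1/2>c(F_p^>)$. Thus $\opt(c)=c(F_p^>)$, and all cuts in $\mathcal Z$ are minimum cuts of $N$ with positive capacity. They give distinct bipartitions, since they represent distinct sets. After replacing $\infty$ by a large number, we obtain $\binom\nu2\ge|\mathcal S|/k$ for the number $\nu$ of nodes of $N$.
\end{proof}

\subsection{The Size of Faithful Reductions}

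It is convenient to split each global problem into two \emph{rooted problems}. Fix a node $o$. The first rooted problem keeps the cuts that avoid $o$. The second has all arcs reversed, and again keeps the cuts that avoid $o$; these are the complements of the original cuts containing $o$, with the same values. This doubles the size. In an $s$--$t$ problem or a rooted problem, the union and the intersection of two intersecting cuts are cuts.

Let $N$ be an $s$--$t$ problem or a rooted problem arising from a faithful reduction for $\Phi(h,q,k)$. Let $\Sigma_N$ be the set of all $\sigma\in\Sigma$ such that $X_\sigma$ is represented in $N$. For $\sigma\in\Sigma_N$, fix a cut $Z_\sigma$ with the fewest nodes among those representing $X_\sigma$. These cuts are distinct by Lemma \ref{lem:read}.

\begin{lemma}\label{lem:nested}
If $\sigma,\tau\in\Sigma_N$ are compatible, then $Z_\sigma$ and $Z_\tau$ are disjoint or one contains the other.
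\end{lemma}

\begin{proof}
Suppose they intersect, and take $c$ from Lemma \ref{lem:tie}(2). By the submodularity of cut capacities,
\[
\val_{Z_\sigma\cap Z_\tau}(c)+\val_{Z_\sigma\cup Z_\tau}(c)\le\val_{Z_\sigma}(c)+\val_{Z_\tau}(c)=2\,\opt(c).
\]
Both terms on the left are at least $\opt(c)$, so both equal $\opt(c)$. By faithfulness, $Z_\sigma\cap Z_\tau$ represents an optimal set, which is $X_\sigma$ or $X_\tau$. By the choice of the cuts, $Z_\sigma\cap Z_\tau$ equals $Z_\sigma$ or $Z_\tau$.
\end{proof}

Two sets \emph{overlap} if they intersect and neither contains the other.

\begin{lemma}\label{lem:count}
In a digraph with $\nu$ nodes and $\mu$ arcs, let $\mathcal Z$ be a family of distinct nonempty node sets, divided into classes. Suppose that sets in different classes do not overlap, and that within each class the incidence vectors of the sets $\delta^+(Z)$ are affinely independent. Then $|\mathcal Z|\le\mu+5\nu$.
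\end{lemma}

\begin{proof}
Discard the at most $\nu$ singletons. We show by induction on $\nu$ that at most $\mu+4(\nu-1)$ sets remain. We may assume that some set remains.

Consider the connected components of the overlap relation. Each lies within one class. If a set $Z$ outside a component contains a member $Y$ of it, then $Z$ contains all its members. Indeed, a member overlapping $Y$ meets $Z$ and cannot contain $Z$, so it lies in $Z$, and we repeat the argument.

Choose a component $\mathcal C$ whose largest member is as small as possible, and let $B$ be the union of its members. Suppose that a set $Z\notin\mathcal C$ of the family meets some $Y\in\mathcal C$. If $Z\subset Y$, then all members of the component of $Z$ are proper subsets of $Y$, contrary to the choice of $\mathcal C$. So $Y\subset Z$, and then $B\subseteq Z$. Thus every set outside $\mathcal C$ contains $B$ or avoids it.

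Let $\mu_B$ be the number of arcs inside $B$. For $Y\subseteq B$, the set $\delta^+(Y)$ is obtained from the arcs with tail in $Y$ by removing the arcs inside $Y$. The incidence vectors of these sets therefore lie in a space of dimension at most $|B|+\mu_B$, and $|\mathcal C|\le|B|+\mu_B+1$.

Remove $\mathcal C$, remove $B$ if it belongs to the family, and contract $B$ to one node, deleting loops and keeping parallel arcs. The remaining sets are still distinct, have at least two nodes, and satisfy the hypotheses. By induction and $|B|\ge2$, the total number of sets is at most
\[
(|B|+\mu_B+2)+(\mu-\mu_B)+4(\nu-|B|)\le\mu+4(\nu-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:size}
Every faithful cut reduction for $\Phi(h,q,k)$ has size at least
\[
(k+1)q^{h+1}/10=\Omega(|F||E|).
\]
\end{theorem}

\begin{proof}
Choose one bundle for each threshold. Together they have $Kq^{h+1}$ elements, each belonging to some $\Sigma_N$. In a fixed problem $N$, divide the cuts $Z_\sigma$ of these elements into classes according to the threshold. Delete the infinite arcs, none of which leaves any $Z_\sigma$.

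By Lemma \ref{lem:nested}, sets in different classes do not overlap. The vector $\chi_\sigma$ is the coefficient vector of $\val_{Z_\sigma}$, so it is the image of the incidence vector of $\delta^+(Z_\sigma)$ under a fixed affine map. By Lemma \ref{lem:read}, these incidence vectors are affinely independent within each class. By Lemma \ref{lem:count}, the number of chosen elements in $\Sigma_N$ is at most five times the size of $N$. Summing over $N$, with a factor $2$ for the splitting of global problems, gives the bound.
\end{proof}

\subsection{The Size of Faithful Reductions to $s$--$t$ Problems}

In an $s$--$t$ problem all cuts contain $s$, so compatible elements have nested cuts. We use this to arrange the represented solutions in a line, divide the line into pieces, and obtain a separate contribution to the rank from each piece.

\begin{theorem}\label{thm:st}
Every faithful cut reduction for $\Phi(h,q,k)$ that consists of $s$--$t$ problems has size at least
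\[
\frac{(k+1)\,q^{2h+1}}{L\,2^{3L+1}}=\Omega(|F||V||E|).
\]
\end{theorem}

\begin{proof}
Fix a problem $N$ with $\nu$ nodes and $\mu$ finite arcs. The sets $\Sigma_N$ cover $\Sigma$, and $|\Sigma|=(k+1)q^{2h+1}$. So it suffices to prove
\begin{equation}\label{eq:goal}
\nu+\mu\ge\frac{|\Sigma_N|}{L\,2^{3L+1}}.
\end{equation}
Order $\Sigma_N$ by $|Z_\sigma|$, breaking ties arbitrarily, and write $\prec$ for this order. If $\sigma\prec\tau$ are compatible, then $Z_\sigma\subset Z_\tau$ by Lemma \ref{lem:nested}. Let $\sigma^-$ and $\sigma^+$ be the nearest elements before and after $\sigma$ that are compatible with $\sigma$, when they exist.

Firstly, we divide the order into pieces. Colour each threshold and each pair $(i,a)\in\mathbb Z_L\times\mathbb Z_q^h$ red or blue, independently and uniformly. Call $(p,\alpha)\in\Sigma_N$
\begin{itemize}
\item \emph{red}, if $p$ and all $L$ pairs $(i,\alpha[i])$ are red;
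\item \emph{blue}, if $p$ is blue, or if all $L$ pairs $(i,\alpha[i])$ are blue.
\end{itemize}
Every red element is compatible with every blue element. Call $\sigma$ \emph{good} if it is red and each of $\sigma^-,\sigma^+$ that exists is blue.

Making $\sigma$ red prescribes $L+1$ colours. An element compatible with $\sigma$ has a different threshold or shares no pair with $\sigma$, so it can be made blue by prescribing blue for at most $L$ other items. Hence $\sigma$ is good with probability at least $2^{-(3L+1)}$. Fix a colouring with at least $|\Sigma_N|/2^{3L+1}$ good elements. Let $R$ be the set of red elements, and call a maximal interval of the order without blue elements a \emph{gap}.

Next, we define a space of small dimension. For a node $v$, let $z_v:R\to\{0,1\}$ indicate whether $v\in Z_\sigma$. Let $\mathcal W$ be the space of real functions on $R$ spanned by all $z_v$ and by the products $z_vz_{v'}$ for finite arcs $(v,v')$. Then $\dim\mathcal W\le\nu+\mu$, and $\mathcal W$ contains the constants because $z_s=1$. We claim that
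\begin{equation}\label{eq:gap}
\mathbf 1_I\cdot\phi\in\mathcal W\quad\text{for every gap $I$ and every readable $\phi$},
\end{equation}
where all functions are restricted to $R$.

Let $Y$ be a fixed node set, and suppose that for every $\sigma\in R$ the set $Z_\sigma\cap Y$ is a cut representing $X_{\rho(\sigma)}$, for some $\rho(\sigma)\in\Sigma$. As a function of $\sigma$, the indicator that a finite arc $(v,v')$ leaves $Z_\sigma\cap Y$ is one of $0$, $z_v$ and $z_v-z_vz_{v'}$. Each coordinate of $\chi_{\rho(\sigma)}$, the coefficient vector of $\val_{Z_\sigma\cap Y}$, is a fixed affine function of these indicators. Hence $\phi\circ\rho\in\mathcal W$ for every readable $\phi$.

Taking for $Y$ the set of all nodes gives $\phi\in\mathcal W$. Now take $Y=Z_\tau$ with $\tau$ blue. Since $\tau$ is compatible with every $\sigma\in R$, we may take $\rho(\sigma)$ to be the earlier of $\sigma$ and $\tau$. Subtracting the constant $\phi(\tau)$, we obtain
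\begin{equation}\label{eq:prefix}
\mathbf 1_{\prec\tau}\cdot(\phi-\phi(\tau))\in\mathcal W,
\end{equation}
where $\mathbf 1_{\prec\tau}$ is the indicator of the elements before $\tau$. The element $\tau$ has a blue threshold or a blue pair. The indicator of having this threshold or pair is readable by Lemma \ref{lem:read}, equals $1$ at $\tau$, and vanishes on $R$. Substituting it into (\ref{eq:prefix}) gives $\mathbf 1_{\prec\tau}\in\mathcal W$. Therefore $\mathbf 1_{\prec\tau}\cdot\phi\in\mathcal W$ for every readable $\phi$. On $R$, the indicator of a gap is a difference of two functions among $0$, $1$ and the $\mathbf 1_{\prec\tau}$ with $\tau$ blue. This proves (\ref{eq:gap}).

Finally, we bound $\dim\mathcal W$ from below. Let $I$ be a gap containing a good element $\sigma$. Since $\sigma^-$ and $\sigma^+$ are blue when they exist, no element of $I$ is compatible with $\sigma$. So $I$ is covered by the $L$ bundles containing $\sigma$, and one of them contains at least $|I\cap R|/L$ elements of $I\cap R$. By Lemma \ref{lem:read}, readable functions take arbitrary values on these elements. Thus the functions $\mathbf 1_I\cdot\phi$ span a subspace of $\mathcal W$ of dimension at least $|I\cap R|/L$. The subspaces of different gaps have disjoint supports, so their dimensions add. Consequently, $\dim\mathcal W$ is at least the number of good elements divided by $L$, which gives (\ref{eq:goal}).
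\end{proof}

The proof also applies without the forest. Define cut reductions for the global minimum cut problem on a fixed graph as before, with the edge sets of the cuts of that graph in place of the modification sets.

\begin{cor}
For every fixed $h\ge1$, there are arbitrarily large simple graphs with $|E|=\Theta(|V|^{1+1/h})$ on which every faithful cut reduction of the global minimum cut problem to $s$--$t$ problems has size $\Omega(|V||E|)$.
\end{cor}

\begin{proof}
Carry out the construction with $k=0$ and the single threshold $1$. Then $G(1)=G$, and the sets $X(1,S)$ are the edge sets of the cuts of $G$. The proofs of Lemmas \ref{lem:rep}--\ref{lem:nested} and Theorem \ref{thm:st} do not use $k\ge1$.
\end{proof}

\begin{remark}
For faithful reductions, Theorem \ref{thm:upper}(2) is also tight when $q\le|F|\le q^h$. Start from $\Phi(h,q,q-1)$, and add to $G$ and $F$ pendant edges at $r$ with $w=l=u=0$. They cannot be raised, so the modification sets are unchanged. Fixing their costs at $1/2$ and applying Theorem \ref{thm:st} gives the lower bound $\Omega(q^{2h+2})=\Omega(|E|^2)$.
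\end{remark}

\begin{remark}
Randomization with one-sided error does not help. Suppose that the list of cut problems is random, and that in every outcome it satisfies the faithfulness condition and no cut ever has value below $\opt(c)$. Suppose also that, for each fixed $c$, the value $\opt(c)$ is attained with probability at least $1/2$. Then each $X_\sigma$ is represented with probability at least $1/2$. The proofs of Theorems \ref{thm:size} and \ref{thm:st} bound the size linearly in the number of represented sets, so the expected size is at least half the stated bound.
\end{remark}

As an example, take $h=1$ and $k=q-1$. Each rail is then a complete tripartite graph $K_{q,q,q}$, and each $S_\sigma$ consists of a triangle on rail $0$ and its shifts by $p$ and $2p$ on the other two rails. We have
\[
|V|=10q+1,\qquad |E|=24q^2+2q-1,\qquad |F|=q-1.
\]
The algorithm of \cite{DLK} solves $q$ undirected problems of size $O(q^2)$. By Theorem \ref{thm:number}, a cut reduction to $q-1$ undirected problems needs at least $(8^q/q)^{1/2}$ nodes. By Theorem \ref{thm:size}, every faithful reduction has size at least $q^3/10$. By Theorem \ref{thm:st}, every faithful reduction to $s$--$t$ problems has size at least $q^4/3072$, and Theorem \ref{thm:upper} gives one of size $O(q^4)$.

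\section{Conclusion}\label{CON}

We have studied reductions of PInvMMST$_{WSH}$ to minimum cut problems with cost-independent networks and affine capacities. At subexponential size, exactly $|F|+1$ undirected problems are needed in the worst case. For faithful reductions, and in particular for those with integer coefficients, the worst-case total size on simple graphs is $\Theta(|V|^3)$ when global problems are allowed and $\Theta(|V|^4)$ with $s$--$t$ problems only. Within these classes, the reduction of Dong, Li and Kong is optimal in number and, up to a constant factor, in size.

Faithfulness is used only in Lemma \ref{lem:nested}. With fractional coefficients, the intersection of two optimal cuts can represent a mixture of two solutions, and we do not know whether the two size bounds remain true in that case.

\end{document}
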